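# The Bandwidth Window of Probabilistic Meshless Methods on Implicit Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a $d$-dimensional manifold known through $N$ random points, a probabilistic meshless method applies finite difference stencils to a Matérn kernel built from a graph Laplacian of bandwidth $\zeta$. The existing analysis treats the error of this kernel as arbitrary noise, and its bound for the posterior mean contains an uncontrolled Lebesgue constant. We ask which equation the method actually solves. Up to an explicit nugget, stencils for an operator $\mathcal L$ of order $l$ turn out to act on the graph kernel as $\mathcal L+B\cdot\nabla$ acts on the true kernel, where $B$ is a random drift generated by the mean shift of the sample. The Gram matrix converges if and only if $N\zeta^{d+2l-2}/\log N\to\infty$ and the differentiated nugget vanishes. At the critical bandwidth, the posterior converges to that of an equation with independent Gaussian drifts. For second order elliptic equations with Matérn exponent $s$, $N^\gamma$ collocation points and $\zeta=N^{-\beta}$, we determine the phase diagram of the solver. If $(1+4/d-\gamma)/(2s)<\beta<1/(d+2)$, the posterior mean converges to the solution at an explicit rate. For smaller $\beta$ it tends to zero, and for larger $\beta$ it becomes constant.

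**Keywords:** probabilistic numerics, graph Matérn kernel, generalized finite differences, mean shift, phase transition

## 1. Introduction

Partial differential equations are often posed on curved domains for which no mesh is at hand. We consider a linear equation
$$\mathcal Lu_0=f$$
of order $l$ on a closed $d$-dimensional manifold $M$, available through $N$ sample points. A probabilistic meshless method (PMM) gives $u_0$ a Gaussian prior and conditions it on the equation at $N_c$ collocation points (Cockayne et al., 2017). On a point cloud, $\mathcal L$ is replaced by a matrix $L$ of stencils. The Matérn covariance $k$ is replaced by a matrix $\widehat k$ computed from a graph Laplacian of bandwidth $\zeta$ (Sanz-Alonso and Yang, 2022; Fichera et al., 2023). The method therefore differentiates a random kernel $l$ times in each variable.

Convergence results for graph Laplacians mostly concern weaker norms. Dunson et al. (2021) and Wormell and Reich (2021) treat eigenvectors in the uniform norm. Calder et al. (2022) reach a Lipschitz norm, and García Trillos et al. (2025) the $H^1$ norm. Cheng and Wu (2026) approximate the heat semigroup uniformly with error $\zeta^2+(N\zeta^{d+2})^{-1/2}$ up to logarithms, which is the pointwise rate of Singer (2006). For undifferentiated Matérn priors with exponent $s$, the role of $N\zeta^{2s}$ is known from Dunlop et al. (2020) and Sanz-Alonso and Yang (2022).

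The closest work is that of Pavesi et al. (2026), who introduced the method studied here. They use only the size $\eta_N=\max|\widehat k-k|$ of the kernel error. To limit its amplification they widen their stencils of degree $p$, and obtain the error $\eta_N^{(p+1-l)/(p+1+l)}$ for the Gram matrix $L\widehat kL^\top$. This leaves two questions. The first is whether, and when, ordinary narrow stencils really fail. The second is whether the solver converges as $N_c$ grows, since their bound multiplies the square root of the Gram error by a Lebesgue constant that is not estimated.

We answer both for narrow stencils by finding the structure of the kernel error. The graph kernel is essentially the true kernel at slightly displaced points, plus a diagonal matrix. A stencil turns the displacement into a spurious drift, which is large when $\zeta$ is small. It turns the diagonal into observation noise, which is large when $\zeta$ is large. The method works in the window between these two effects.

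The displacement plays the role of a corrector in homogenization, a theory applied to graph Laplacians by Armstrong and Venkatraman (2023) and García Trillos et al. (2025). Here the corrector is explicit. It is the random part of the mean shift of Fukunaga and Hostetler (1975).

Section 2 describes the method. Section 3 treats the Gram matrix and Section 4 the posterior. Section 5 draws practical consequences, and the appendices contain the proofs.

## 2. Background

We write $|u|_j$ for the $C^j(M)$ norm, and $|F|_{i,j}$ for the norm of a kernel with up to $i$ derivatives in $x$ and $j$ in $y$. The notation $A\prec A'$, or $A=O_\prec(A')$, means that almost surely, for every $\epsilon>0$, we have $|A|\le N^\epsilon A'$ for all large $N$, uniformly in points and indices. A quantity is *negligible* if it is $\prec N^{-K}$ for every $K$. Constants $c,C>0$ do not depend on $N$.

### 2.1 The graph Matérn kernel

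Let $\mathbb P_N$ be the empirical measure of the nodes $x_1,\dots,x_N$. With the ambient Gaussian $g(x,y)=(4\pi\zeta^2)^{-d/2}e^{-|x-y|^2/4\zeta^2}$, set
$$q=\int g(\cdot,y)\,d\mathbb P_N(y),\qquad \nu=q^{-1}\mathbb P_N,\qquad e=\int g(\cdot,y)\,d\nu(y),\qquad m=e\,\nu,$$
$$Tu(x)=\frac1{e(x)}\int g(x,y)u(y)\,d\nu(y),\qquad x\in M.$$
On the nodes, $T$ is the transition matrix of Coifman and Lafon (2006) with normalization $\alpha=1$. It is self-adjoint on $L^2(m)$ with spectrum in $[0,1]$. The graph Laplacian is $\Delta_N=(T-I)/\zeta^2$.

Fix $\kappa>0$ and let $\Phi(\lambda)=(\kappa^2+\lambda)^{-s}$. The Matérn kernel and its graph version are
$$k=\sum_r\Phi(\lambda_r)\,\phi_r\otimes\phi_r,\qquad \widehat k=\sum_{r=0}^{N-1}\Phi(\hat\lambda_r)\,\hat\phi_r\otimes\hat\phi_r .$$
Here $(\lambda_r,\phi_r)$ and $(\hat\lambda_r,\hat\phi_r)$ are the eigenpairs of $-\Delta$ and $-\Delta_N$, orthonormal in $L^2(M)$ and $L^2(m)$. Section 5 covers the slightly different normalization of Pavesi et al. (2026).

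### 2.2 Stencils and the posterior

The row $c_i$ of $L$ is a stencil approximating $\mathcal Lu(x_i)$. The exact and discrete Gram matrices are
$$K_{ij}=\mathcal L_x\mathcal L_yk(x_i,x_j),\qquad \widehat K=L\widehat kL^\top .$$
Let $L_c$ consist of the rows at the collocation nodes $z_1,\dots,z_{N_c}$, and let $\mathbf f=(f(z_a))_a$. With $\tilde A=L_c\widehat kL_c^\top$, the posterior mean and covariance are
$$\tilde\mu=\widehat kL_c^\top\tilde A^{-1}\mathbf f,\qquad \tilde\Sigma=\widehat k-\widehat kL_c^\top\tilde A^{-1}L_c\widehat k .$$

## 3. The Gram matrix on implicit manifolds

All results use the following assumptions.

**Assumption 1 (Geometry and sampling).** $M$ is a smooth, closed, connected submanifold of a Euclidean space. The nodes are i.i.d. with a smooth positive density $\rho$.

**Assumption 2 (Operator).** $\mathcal L$ has smooth real coefficients and order $l\ge2$. At no point is its principal symbol $a(x,\cdot)$ the zero polynomial.

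**Assumption 3 (Stencils).** The row $c_i$ is supported within distance $\varrho=N^{-1/d+o(1)}$ of $x_i$, and $\|c_i\|_1\prec\varrho^{-l}$. It is exact on polynomials of degree at most $p$ in normal coordinates at $x_i$, where $p\ge l$.

**Assumption 4 (Prior and graph).** We have $s>p+1+d/2$. The bandwidth is deterministic, and $\zeta=N^{-\beta+o(1)}$ with $0<\beta<1/d$.

The fill distance of the nodes is $N^{-1/d+o(1)}$, so Assumption 3 describes narrow stencils. It holds for the minimal $\ell^1$ stencils of Pavesi et al. (2026, Appendix B) at their smallest admissible radius, and for least squares stencils that obey the usual norm bound. Assumption 4 makes $k$ of class $C^{p+1}$ in each variable and keeps $\zeta$ above the connectivity scale.

By Taylor's formula, the stencils satisfy
$$|Lv(x_i)|\prec|v|_l,\qquad |Lv(x_i)-\mathcal Lv(x_i)|\prec\varrho^{j-l}|v|_j\quad(l<j\le p+1),\tag{1}$$
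where the norms may be taken over the stencil ball. Exactness in degree $l$ forces $\|c_i\|_1\ge c\varrho^{-l}$, and a stencil contains $N^{o(1)}$ nodes. Hence $\|c_i\|_2=N^{l/d+o(1)}$ for all $i$.

Three quantities govern the results:
$$\delta=(N\zeta^d)^{-1/2},\qquad \sigma=\delta\zeta^{1-l}=(N\zeta^{d+2l-2})^{-1/2},$$
$$\Theta=N\zeta^{2s}\max_i\|c_i\|_2^2=N^{1+2l/d-2\beta s+o(1)}.$$
Note that $\delta$, $\zeta$ and $\varrho/\zeta$ are at most $N^{-c}$ for large $N$. With $\bar q=\mathbb Eq$, define
$$\chi=2\zeta^2\nabla(q/\bar q),\qquad Ju=u+\chi\cdot\nabla u,\qquad \mathcal L^B=\mathcal L+B\cdot\nabla .$$
The drift $B$ is the tangential part of $\mathcal L\chi$, where $\mathcal L$ acts on ambient components. The tangential mean shift is $2\zeta^2\nabla\log q$, so to first order $\chi$ is its random part and $Ju$ is $u$ at the shifted point.

**Theorem 1 (Expansion of the graph kernel).** *There are a smooth kernel $k_N$ and numbers $\tau_i=(1+o(1))N\zeta^{2s}\rho(x_i)$ such that $\widehat k_{ij}=k_N(x_i,x_j)+\tau_i\mathbf 1_{i=j}$. With $b_j=1+\delta\zeta^{1-j}$ and $\varepsilon_j=(\zeta^2+\delta)b_j+\delta\zeta^{2-j}$,*
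$$|k_N|_{i,j}\prec b_ib_j\quad(i,j\le p+1),\qquad |k_N-J_xJ_yk|_{i,j}\prec\varepsilon_ib_j+b_i\varepsilon_j\quad(i,j\le p).\tag{2}$$
*Consequently,*
$$\widehat K_{ij}=\mathcal L^B_x\mathcal L^B_yk(x_i,x_j)+\bigl(L\operatorname{diag}(\tau)L^\top\bigr)_{ij}+O_\prec\bigl((1+\sigma)(\zeta^2+\varrho^{p+1-l}+N^{-c}\sigma)\bigr).\tag{3}$$

Appendix A contains the proof. The next result shows that the drift and the nugget $\tau$ cannot cancel.

**Theorem 2 (Order of the Gram error).** *Let $E_N=\max_{i,j}|\widehat K_{ij}-K_{ij}|$ and $S=\sigma\sqrt{\log N}$. Fix $\epsilon>0$ and put $\mathcal R=N^\epsilon(\zeta^2+\varrho^{p+1-l})$. With probability tending to one,*
$$c\,(S+S^2+\Theta)-\mathcal R\ \le\ E_N\ \le\ C\,(S+S^2+\Theta)+\mathcal R .$$
*Hence $E_N\to0$ in probability if and only if $N\zeta^{d+2l-2}/\log N\to\infty$ and $\Theta\to0$ in probability.*

Appendix B contains the proof. In terms of exponents, the Gram matrix converges if
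$$\frac{d+2l}{2ds}<\beta<\frac1{d+2l-2},\tag{4}$$
and $E_N\to\infty$ if either inequality is strictly reversed. For second order equations on surfaces, this window is nonempty exactly when $s>6$.

## 4. Behaviour of the posterior mean

We choose deterministic sites $y_1,\dots,y_{N_c}\in M$ and let $z_a$ be the node nearest to $y_a$. The solution $u_0$ is assumed smooth.

First let the sites be fixed and distinct. Given tangent vectors $\mathbf b=(\mathbf b_a)$, let $\mu^{\mathbf b}$ and $\Sigma^{\mathbf b}$ be the mean and covariance of $u\sim\mathcal{GP}(0,k)$ conditioned on
$$\mathcal Lu(y_a)+\mathbf b_a\cdot\nabla u(y_a)=f(y_a),\qquad a=1,\dots,N_c .$$
The exact PMM corresponds to $\mathbf b=0$. Define the positive definite matrix
$$\Xi(x)=\frac4{(2\pi)^d\rho(x)}\int_{\mathcal T_xM}\eta\eta^\top a(x,\eta)^2e^{-2|\eta|^2}d\eta .$$

**Theorem 3 (Fixed collocation set).** *Suppose that $\Theta\to0$ in probability and $\sigma\to\sigma_0\in[0,\infty]$. Put $\mathbf b=(B(y_a))_a$. Then $\mathbf b/\sigma$ converges in law to independent vectors $W_a\sim\mathcal N(0,\Xi(y_a))$. If $\sigma_0<\infty$, then $\tilde\mu-\mu^{\mathbf b}$ and $\tilde\Sigma-\Sigma^{\mathbf b}$ tend to zero in probability, uniformly on the nodes. If $\sigma_0=\infty$, then $\tilde\mu$ tends to zero in the same sense.*

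At the critical bandwidth, the method thus solves the equation with random drifts $\sigma_0W_a$. One might hope that these average out over many collocation points. Our main result shows that a large drift does not average out, although the nugget can. Write $\|v\|_N^2=N^{-1}\sum_iv(x_i)^2$.

**Theorem 4 (Phase diagram of the solver).** *Let $\mathcal L$ be elliptic, injective and of order $l=2$. Let $N_c=N^{\gamma+o(1)}$ with $0<\gamma<1$. Suppose that the sites have fill distance and separation comparable to $h=N_c^{-1/d}$. Put*
$$\beta_-=\frac{1+4/d-\gamma}{2s},\qquad \beta_+=\frac1{d+2}.$$

*(a) If $\beta_-<\beta<\beta_+$, then*
$$\|\tilde\mu-u_0\|_N\prec h^{s-2}+\sqrt{\Theta/N_c}+\sigma+\zeta^2+\varrho^{p-1}.$$

*(b) If $\beta<\beta_-$, then $\|\tilde\mu\|_N\prec\sqrt{N_c/\Theta}$.*

*(c) If $\beta>\beta_+$, then $\min_{t\in\mathbb R}\|\tilde\mu-t\|_N\prec\sigma^{-1}+h$.*

*Each right-hand side decays like a power of $N$. In particular, for nonconstant $u_0$ and $\beta\ne\beta_\pm$, the posterior mean converges to $u_0$ if and only if $\beta_-<\beta<\beta_+$.*

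Theorem 3 is proved in Appendix B and Theorem 4 in Appendix C. The bound in (a) contains no Lebesgue constant and is linear in the drift, bias and stencil errors. Since $\beta_-$ lies below the left end of (4), the solver can converge while its Gram matrix diverges. Part (c) resembles attenuation in regression with noisy covariates: the coefficient of $\nabla u$ is noisy, and the fit responds by suppressing $\nabla u$.

## 5. Implementation

**Removing the nugget.** The proof of Theorem 1 shows that replacing $\Phi(\hat\lambda_r)$ by $\Phi(\hat\lambda_r)-\Phi(\zeta^{-2})\ge0$ removes $\tau$ exactly. Theorem 2 then holds with $\Theta=0$. For $p\ge l+1$ and $\beta=1/(d+2l+2)$, it gives
$$E_N\prec N^{-2/(d+2l+2)} .$$
For $l=2$ this is the rate that Cheng and Wu (2026) obtain for the undifferentiated semigroup. By comparison, with $l=2$ and $p=3$ the bound for widened stencils is the cube root of the kernel error.

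**Normalization.** Pavesi et al. (2026) normalize eigenvectors with the ball-counting weights of Dunson et al. (2021, Definition 1). By Bernstein's inequality, these weights are $m(\{x_i\})(1+O_\prec(\delta+\zeta^2))$. As a quadratic form, the resulting kernel lies between $(1\pm t)\widehat k$ with $t\prec\delta+\zeta^2$. Each prior covariance therefore changes by at most $t$ times the product of the two standard deviations, and the native norm changes by a factor $1+o(1)$. The proofs of Theorems 2–4 absorb both changes.

## 6. Conclusions

Narrow stencils and graph kernels give a convergent solver inside an explicit window of bandwidths. A nugget determines one end of the window and a mean shift drift determines the other.

The analysis has limits. Like the theory of Pavesi et al. (2026), it uses i.i.d. nodes, the full graph spectrum and stencils that are exact in normal coordinates. It does not cover the truncated spectra and estimated frames of their experiments. Theorem 4 leaves open the two endpoints, and we do not claim that the rate in part (a) is optimal.

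## References

- S. Armstrong and R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. Preprint, 2023.
- M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* 40, 1987.
- V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113, 2003.
- J. Calder, N. García Trillos and M. Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. *SIAM J. Math. Anal.* 54, 2022.
- T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.* 109, 1985.
- X. Cheng and N. Wu. Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383, 2026.
- J. Cockayne, C. Oates, T. Sullivan and M. Girolami. Probabilistic numerical methods for partial differential equations and Bayesian inverse problems. arXiv:1605.07811, 2017.
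- R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.
- M. Dunlop, D. Slepčev, A. Stuart and M. Thorpe. Large data and zero noise limits of graph-based semi-supervised learning algorithms. *Appl. Comput. Harmon. Anal.* 49, 2020.
- D. Dunson, H.-T. Wu and N. Wu. Spectral convergence of graph Laplacian and heat kernel reconstruction in $L^\infty$ from random samples. *Appl. Comput. Harmon. Anal.* 55, 2021.
- B. Fichera, V. Borovitskiy, A. Krause and A. Billard. Implicit manifold Gaussian process regression. *NeurIPS*, 2023.
- K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* 21, 1975.
- N. García Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171, 2025.
- F. Narcowich, J. Ward and H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.* 24, 2006.
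- F. Pavesi, N. Jaquier and A. Candelieri. Probabilistic meshless methods on manifolds. arXiv:2610.39855, 2026.
- S. Rosenberg. *The Laplacian on a Riemannian Manifold*. Cambridge University Press, 1997.
- D. Sanz-Alonso and R. Yang. The SPDE approach to Matérn fields: graph representations. *Statist. Sci.* 37, 2022.
- A. Singer. From graph to manifold Laplacian: the convergence rate. *Appl. Comput. Harmon. Anal.* 21, 2006.
- E. M. Stein. On the maximal ergodic theorem. *Proc. Natl. Acad. Sci. USA* 47, 1961.
- C. Wormell and S. Reich. Spectral convergence of diffusion maps: improved error bounds and an alternative normalization. *SIAM J. Numer. Anal.* 59, 2021.

## Appendix A. Expansion of the graph kernel

Let $P=e^{\zeta^2\Delta}$, let $H_n$ be the kernel of $P^n$, and put $r_n=\zeta\sqrt{n+1}$. Unless stated otherwise, $n\le n_*=\zeta^{-2}\log^2N$, so that $r_n\prec1$. A bar on $q,\nu,e,m,T$ means that $\mathbb P_N$ is replaced by $\rho\,\mathrm{dVol}$. We write $\theta=q/\bar q-1$ and $Xu=\chi\cdot\nabla u$. The operator with kernel $g$ is denoted by $G$.

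Call a family of functions *$\zeta$-smooth* if there is an $A$ such that $|u|_j\prec N^A\zeta^{-j}$ for every $j$. Products, derivatives and all the operators above preserve this property, uniformly in their powers $T^n$ and $P^n$. Taking $K$ large in the interpolation inequality $|u|_{j+i}\le C|u|_j^{1-i/K}|u|_{j+K}^{i/K}$ gives, for such functions,
$$|u|_{j+i}\prec\zeta^{-i}|u|_j\tag{5}$$
up to a negligible term. Negligible terms are dropped from now on.

For $t\le1$, derivatives of order $j$ of the heat kernel are bounded by $Ct^{-(d+j)/2}e^{-c|x-y|^2/t}$. We also use the standard smoothing estimate
$$|P^nu|_{j+i}\prec r_n^{-i}|u|_j,\tag{6}$$
which for $n=0$ is (5).

We compare $T^n$ with $P^n$ by telescoping, as do Cheng and Wu (2026). They prove a version of the following bias estimate with $j=0$.

**Lemma 5 (Bias).** *The functions $\bar q/\rho$ and $\bar e$, and the densities of $\bar\nu$ and $\bar m$, are $1+O(\zeta^2)$ in every $C^j$. Moreover,*
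$$|g-H_1|\le C\zeta^{2-d}e^{-c|x-y|^2/\zeta^2},\qquad |(\bar T-P)u|_j\le C_j\zeta^4|u|_{j+2}.$$

*Proof.* Away from the diagonal, the kernels are negligible with all derivatives. Near it, write $y=\exp_x(\zeta z)$ in a local orthonormal frame. Then $|x-y|^2=\zeta^2|z|^2+O(\zeta^4|z|^4)$ and $\mathrm{dVol}(y)=\zeta^d(1+O(\zeta^2|z|^2))dz$. Up to an arbitrarily high power of $\zeta$, the heat parametrix (Rosenberg, 1997, Chapter 3) gives
$$H_1=(4\pi\zeta^2)^{-d/2}e^{-|z|^2/4}\bigl(1+O(\zeta^2+\zeta^2|z|^2)\bigr).$$
All the $O$ terms are smooth in $(x,z,\zeta)$ and invariant under $(z,\zeta)\mapsto(-z,-\zeta)$. Expanding in $\zeta$, both $g\,\mathrm{dVol}$ and $H_1\,\mathrm{dVol}$ take the form
$$\bigl((4\pi)^{-d/2}e^{-|z|^2/4}+\zeta^2a_0+\zeta^3a_1\bigr)dz,$$
where $a_0$ is even in $z$ and all $x$-derivatives of $a_0,a_1$ are $O(e^{-c|z|^2})$. This proves every claim but the last, and shows that the kernel of $\bar T$ has the same form.

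Since $\bar T$ and $P$ preserve constants, for new $a_0,a_1$ of the same type,
$$(\bar T-P)u(x)=\zeta^2\int(a_0+\zeta a_1)\bigl(u(\exp_x\zeta z)-u(x)\bigr)dz .$$
Differentiate $j$ times in $x$ at fixed $z$, and expand the last factor to first order in $\zeta z$. The linear term integrates to zero against $a_0$ and its $x$-derivatives. The rest of the integral is $O(\zeta^2|u|_{j+2})$. ∎

**Lemma 6 (Sampling).** *Let $\psi$ be $\zeta$-smooth, possibly depending on the sample. Its integrals against $\mathbb P_N-\rho\,\mathrm{dVol}$, $\nu-\bar\nu$ and $m-\bar m$ are $O_\prec(\delta\|\psi\|_{L^1})$. Moreover, $|\theta|_j+|e-\bar e|_j\prec\delta\zeta^{-j}$.*

*Proof.* Let $\Pi$ be the spectral projector of $-\Delta$ onto $[0,\Omega^2]$, where $\Omega=N^\epsilon/\zeta$ and $\epsilon$ is small. Then $\psi-\Pi\psi$ is negligible. Both $|\Pi(x,y)|$ and $\int\Pi(x,y)^2\mathrm{dVol}(y)$ are at most $C\Omega^d$. Bernstein's inequality on a polynomially fine net and the Borel–Cantelli lemma give
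$$|\Pi(\mathbb P_N-\rho\,\mathrm{dVol})|_0\le C(\Omega^d\log N/N)^{1/2}$$
for large $N$. Since $\Pi$ is symmetric, the first bound follows. Applying it to derivatives of $g$ bounds $\theta$.

With $\xi=(\mathbb P_N-\rho\,\mathrm{dVol})/\bar q$, we have
$$\nu-\bar\nu=\frac{\xi-\theta\bar\nu}{1+\theta}.\tag{7}$$
This gives the bound for $\nu-\bar\nu$, hence for $e-\bar e$, hence for $m-\bar m=e(\nu-\bar\nu)+(e-\bar e)\bar\nu$. ∎

In particular, $m(\{x_i\})=(1+o(1))/(N\rho(x_i))$, and balls of radius $r\ge\zeta$ have $m$-measure at most $Cr^d$. Integrals of nonnegative $\zeta$-smooth functions against $m$, $\nu$ and $\mathrm{dVol}$ are comparable. Also $|\chi|_j\prec\delta\zeta^{1-j}$, so for $\zeta$-smooth $u$,
$$|Xu|_j\prec\delta\zeta^{1-j}|u|_1 .\tag{8}$$

The next lemma describes one step of the chain in two ways. The first identifies the corrector, and the second exploits the symmetry of $T$.

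**Lemma 7 (One step).** *For $\zeta$-smooth $u$,*
$$|(T-\bar T)u-(I-P)Xu|_0\prec\delta^2\zeta|u|_1+\delta\zeta^2|u|_2,\tag{9}$$
$$|P^n(T-\bar T)u|_j\prec\delta r_n^{-j}\bigl(\zeta^2r_n^{-1}|u|_1+|(T-I)u|_0\bigr).\tag{10}$$

*Proof.* Put $R_x(y)=g(x,y)\bigl(u(y)-u(x)-\nabla u(x)\cdot(y-x)\bigr)$, so that $\|R_x\|_{L^1}\le C\zeta^2|u|_2$. Since $2\zeta^2\nabla_xg$ is the tangential part of $(y-x)g$,
$$(T-I)u=2\zeta^2\nabla u\cdot\nabla\log e+\frac1e\int R_x\,d\nu .\tag{11}$$
The same identity holds with bars. By Lemma 6,
$$(T-\bar T)u=2\zeta^2\nabla u\cdot\nabla\log(e/\bar e)+O_\prec(\delta\zeta^2|u|_2).$$
Replacing $\bar q(y)$ by $\bar q(x)$ shows that $\int g(\cdot,y)\,d\xi(y)=\theta+O_\prec(\delta\zeta)$. So (7) gives
$$\log(e/\bar e)=\theta-G\theta+O_\prec(\delta^2+\delta\zeta).$$
By (5), this can be differentiated at the cost of a factor $\zeta^{-1}$.

For $Y=\nabla u$, integration by parts shows that the operator $\theta\mapsto Y\cdot\nabla G\theta-G(Y\cdot\nabla\theta)$ has kernel
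$$g(x,y)\Bigl(\operatorname{div}Y(y)-\frac{(Y(x)-Y(y))\cdot(x-y)}{2\zeta^2}\Bigr).$$
Its norm on $C^0$ is at most $C|u|_2$. Hence $2\zeta^2\nabla u\cdot\nabla G\theta=GXu+O_\prec(\delta\zeta^2|u|_2)$. Lemma 5 lets us replace $G$ by $P$, which proves (9).

For $n=0$, (10) follows from (9), (8) and (5). For $n\ge1$, let $\psi$ be $\zeta$-smooth and put $F(x,y)=\frac12g(x,y)(u(x)-u(y))(\psi(x)-\psi(y))$. By symmetry,
$$\int\psi\,(T-\bar T)u\,d\bar m=\iint F\,d(\bar\nu\otimes\bar\nu-\nu\otimes\nu)+\int\psi\,(I-T)u\,d(m-\bar m).$$
Integrating $\nabla\psi$ along geodesics gives $\|F\|_{L^1}\le C\zeta^2|u|_1\|\psi\|_{W^{1,1}}$. Lemma 6, applied in each variable in turn, shows that the right side is
$$\prec\delta\zeta^2|u|_1\|\psi\|_{W^{1,1}}+\delta\|\psi\|_{L^1}|(T-I)u|_0 .$$
Take for $\psi$ an $x$-derivative of $H_n(x,\cdot)$ of order at most $j$, divided by the density of $\bar m$. ∎

We also need a uniform norm version of the bound of Stein (1961) on differences of powers.

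**Lemma 8 (Time increments).** $|(T-I)T^nv|_0\prec|v|_0/(n+1)$.

*Proof.* Let $|v|_0\le1$ and $n\ge1$. At a node $x_i$, consider the polynomial $\pi(z)=[(I+z(T-I))^nv](x_i)$. For $z\in[0,1]$ the matrix is stochastic, so $|\pi(z)|\le1$. For complex $|z-1|\le1$ it is a contraction on $L^2(m)$, so $|\pi(z)|\le C\sqrt N$.

The Taylor polynomial of $\pi$ at $1$, of degree $D=\lceil\log_2N\rceil$, is therefore bounded by $2$ on $[1/2,1]$ for large $N$. Markov's inequality for polynomials gives $|\pi'(1)|\le8D^2$. Since $\pi'(1)=n[(T-I)T^{n-1}v](x_i)$, one more application of $T$ gives the claim on all of $M$. ∎

For $\zeta\le r\prec1$, define
$$b_j(r)=1+\delta(r/\zeta)^{j-1},\qquad \varepsilon_j(r)=(\zeta^2+\delta)b_j(r)+\delta(r/\zeta)^{j-2}.$$
Then $b_j(r)\prec b_j$ and $\varepsilon_j(r)\prec\varepsilon_j$.

**Lemma 9 (Many steps).** *For $\zeta$-smooth $v$ with $|v|_0\le1$ and every $j\ge0$,*
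$$|T^nv|_j\prec r_n^{-j}b_j(r_n),\qquad |T^nv-JP^nv|_j\prec r_n^{-j}\varepsilon_j(r_n).$$

*Proof.* Write $v_n=T^nv=P^nv+V_n+D_n$, where
$$V_n=\sum P^i(T-\bar T)v_t,\qquad D_n=\sum P^i(\bar T-P)v_t .$$
All sums run over $i+t=n-1$. Put $U_j(n)=r_n^{-j}b_j(r_n)=r_n^{-j}+\delta\zeta^{1-j}r_n^{-1}$. We repeatedly use
$$\zeta^2\sum r_i^{-a}r_t^{-b}\prec r_n^{2-a-b}\qquad(0\le a,b\le2).$$

*Step 1: the gradient.* Let $A=\max_nr_n|v_n|_1$. By (10) and Lemma 8,
$$|V_n|_j\prec\delta\zeta^2\sum r_i^{-j}\bigl(Ar_i^{-1}r_t^{-1}+r_t^{-2}\bigr)\prec\delta(1+A)r_n^{-j}\qquad(j=0,1).$$
Lemma 5, (5) and (6) give $|D_n|_1\prec\zeta^3\sum r_i^{-1}|v_t|_1\prec\zeta A$. Thus $A\prec1+(\delta+\zeta)A$. Since $\delta+\zeta\le N^{-c}$, we get $A\prec1$.

*Step 2: higher derivatives.* Let $j\ge2$ and $A_j=\max_n|v_n|_j/U_j(n)$. Step 1 and (5) give $|P^nv+V_n|_j\prec U_j(n)$.

In $D_n$, a term with $t\le i$ has $C^j$ norm $\prec r_n^{-j}\zeta^4|v_t|_2$. A term with $t>i$ has $C^j$ norm $\prec r_i^{-2}\zeta^4|v_t|_j$. Summing,
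$$|D_n|_j\prec\zeta^2(A_2+A_j)U_j(n).$$
Absorbing the small terms gives $A_2\prec1$, and then $A_j\prec1$. This proves the first claim.

*Step 3: the error for $j\le1$.* We now have $|D_n|_j\prec\zeta^4\sum r_i^{-j}U_2(t)\prec(\zeta^2+\delta)r_n^{-j}$. Therefore
$$|v_n-P^nv|_j\prec(\zeta^2+\delta)r_n^{-j}\qquad(j=0,1).\tag{12}$$
Together with (8), this proves the second claim for $j\le1$.

*Step 4: the error for $j\ge2$.* Insert (9) into $V_n$ and sum by parts:
$$\sum P^i(I-P)Xv_t=Xv_n-P^nXv+\sum P^iX(v_t-v_{t+1}).$$
By (8), (5) and Lemma 8, $|Xv|_0\prec\delta$ and $|X(v_t-v_{t+1})|_0\prec\delta\zeta^2r_t^{-2}$. The error in (9) for $v_t$ is $\prec\delta\zeta^2U_2(t)$. Hence
$$|V_n-Xv_n|_2\prec\delta r_n^{-2}+\delta\zeta^2\sum r_i^{-2}U_2(t)\prec\delta U_2(n).$$
By (5), $|V_n-Xv_n|_j\prec\delta\zeta^{2-j}U_2(n)\le r_n^{-j}\varepsilon_j(r_n)$. Finally,
$$v_n-JP^nv=(V_n-Xv_n)+D_n+X(v_n-P^nv).$$
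By Step 2, (8) and (12), the last two terms are $\prec(\zeta^2+\delta)U_j(n)$ in $C^j$. ∎

For $n\ge1$, the operator $T^n$ has kernel $p_n$ with respect to $m$, where $p_1(x,y)=g(x,y)/(e(x)e(y))$ and $p_{n+1}=T_xp_n$. These kernels are smooth, symmetric and positive semidefinite on $M\times M$.

**Lemma 10 (Transition kernels).** *With $r=r_n$,*
$$|p_n-H_n|_{0,0}\prec(\zeta^2+\delta)r^{-d},\qquad |p_n|_{i,j}\prec r^{-d-i-j}b_i(r)b_j(r),$$
$$|p_n-J_xJ_yH_n|_{i,j}\prec r^{-d-i-j}\bigl(\varepsilon_i(r)b_j(r)+b_i(r)\varepsilon_j(r)\bigr).$$
*Moreover, $p_n$ is localized at scale $r$: for every $\epsilon>0$, it is negligible with all derivatives where $|x-y|\ge N^\epsilon r$.*

*Proof.* *Step 1: size.* Let $A=\max_nr_n^d\sup p_n$. For $n\ge2$, write $n=a+b$ with $|a-b|\le1$. Lemma 9 applied to $p_b(\cdot,y)$ gives $|p_n(\cdot,y)|_1\prec Ar_n^{-d-1}$. Also $\|p_n(\cdot,y)\|_{L^1}\le C$, since its $m$-integral is one. The inequality $|u|_0^{d+1}\le C\|u\|_{L^1}|u|_1^d$ gives $A\prec1+A^{d/(d+1)}$, so $A\prec1$.

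*Step 2: uniform error.* The case $n=1$ follows from Lemmas 5 and 6. For $n=a+b$ as above, use (12), then Lemmas 5 and 6, then (12) again. Up to errors $O_\prec((\zeta^2+\delta)r^{-d})$,
$$p_n(x,y)\approx\int H_a(x,z)p_b(z,y)\,\mathrm{dVol}(z)\approx\int H_a(x,z)p_b(z,y)\,dm(z)=T^b[H_a(x,\cdot)](y)\approx H_n(x,y).$$

*Step 3: derivatives.* Now write $n=2a+b$ with $a=\lfloor n/3\rfloor$, so that $r_a\asymp r_b\asymp r$. Then $p_n=T_x^aT_y^ap_b$, and
$$p_n-J_xJ_yH_n=T_x^aT_y^a(p_b-H_b)+(T^a-JP^a)_xT_y^aH_b+(JP^a)_x(T^a-JP^a)_yH_b .$$
Apply Lemma 9 in each variable. By (6) and (8), $JP^a$ obeys the same bound as $T^a$.

*Step 4: localization.* Replace jumps longer than $\zeta\log N$ by staying in place. This changes $T^n$ negligibly and preserves reversibility. For an $m$-reversible chain, the $n$-step transition probability between states $i,j$ at graph distance $D$ is at most $2(m_j/m_i)^{1/2}e^{-D^2/2n}$ (Carne, 1985). This proves localization on the nodes. Writing out the first and last step with $p_1$ extends it to $M\times M$ and to derivatives. ∎

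*Proof of Theorem 1.* The binomial series gives $\Phi(-\Delta_N)=\sum_{n\ge0}\omega_nT^n$, where
$$\omega_n=\zeta^{2s}\binom{n+s-1}{n}(1+\kappa^2\zeta^2)^{-n-s}\asymp\zeta^2r_n^{2s-2}(1+\kappa^2\zeta^2)^{-n}.$$
So the decomposition holds with $k_N=\sum_{n\ge1}\omega_np_n$ and $\tau_i=\omega_0/m(\{x_i\})$, where $\omega_0=\Phi(\zeta^{-2})$.

The terms with $n>n_*$ are negligible, and $\sum_n\omega_nr_n^{-t}\le C$ for $0\le t<2s$. Lemma 10 therefore proves (2) with $k^\zeta=\sum_{n\ge1}\omega_nH_n$ in place of $k$.

The spectral multiplier of $k^\zeta$ is $\Phi\bigl((1-e^{-\zeta^2\lambda})/\zeta^2\bigr)-\Phi(\zeta^{-2})$. For $\lambda\le\zeta^{-2}$, it differs from $\Phi(\lambda)$ by $O(\zeta^2(1+\lambda)^{1-s})$. For $\lambda\ge\zeta^{-2}$, it is $O(\zeta^{2s}e^{-\zeta^2\lambda})=O(\lambda^{-s})$. By the heat kernel bounds, $\sum_r(1+\lambda_r)^{-t}|\nabla^i\phi_r(x)||\nabla^j\phi_r(y)|$ is bounded when $2t>d+i+j$. Hence
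$$|k^\zeta-k|_{i+a,j+b}\le C\zeta^{2-a-b}\qquad(i,j\le p,\ a,b\in\{0,1\}).$$
Leibniz's rule gives $|Jv|_i\prec b_i(|v|_i+\zeta|v|_{i+1})$. Thus $|J_xJ_y(k^\zeta-k)|_{i,j}\prec\zeta^2b_ib_j$, which completes (2).

For (3), we have $\widehat K=L_xL_yk_N+L\operatorname{diag}(\tau)L^\top$. By (1), replacing $L$ by $\mathcal L$ in the first term costs
$$\varrho^{p+1-l}b_{p+1}b_l\le(1+\sigma)(\varrho^{p+1-l}+\sigma\varrho/\zeta).$$
Replacing $k_N$ by $J_xJ_yk$ costs $\varepsilon_lb_l\le C(1+\sigma)(\zeta^2+(\delta+\zeta)\sigma)$. Finally, Leibniz's rule gives $\mathcal LJv=\mathcal L^Bv+O_\prec(\zeta\sigma|v|_{l+1})$, which we apply in both variables. ∎

## Appendix B. The drift and the Gram matrix

**Lemma 11 (The drift).**

*(a) Almost surely, $|B|_0\le CS$ for large $N$, and $|B|_1\prec\sigma/\zeta$.*

*(b) At fixed distinct points $y_a$, the vectors $B(y_a)/\sigma$ converge jointly in law to independent $\mathcal N(0,\Xi(y_a))$ vectors.*

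*(c) There is $c_0>0$ with the following property for large $N$. Let $y_1,\dots,y_n$ be deterministic points more than $2\zeta\log N$ apart. Let $A_a\subset\mathcal T_{y_a}M$ be convex sets of $\mathcal N(0,\Xi(y_a))$-measure at least $\pi_0\ge N^{-c_0}$. With probability at least $1-3\sqrt Ne^{-n\pi_0/2}$, some $B(y_a)/\sigma$ lies within $1/N$ of $A_a$.*

*Proof.* We have $B(x)/\sigma=\sum_j\psi_x(x_j)$, where $\psi_x(y)$ is the tangential part of
$$\frac{2\zeta^2}{N\sigma}\,\mathcal L_x\nabla_x\frac{g(x,y)}{\bar q(x)} .$$
These summands have mean zero and satisfy $|\psi_x(y)|\le C\delta e^{-|x-y|^2/8\zeta^2}$. In the leading term, all derivatives fall on $g$. Substituting $y=\exp_x(\zeta z)$ and using Plancherel's identity gives $\operatorname{Cov}(B(x)/\sigma)=\Xi(x)+O(\zeta)$. Covariances between fixed distinct points are negligible.

Lindeberg's theorem now gives (b). Bernstein's inequality on a net gives the first bound in (a), and Lemma 6 gives the second.

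For (c), cut off $\psi_x$ at distance $\zeta\log N$, which changes $B/\sigma$ by less than $1/N$. Replace the sample by a Poisson process of intensity $N\rho$. The sums at the points $y_a$ are then independent.

For a sum of i.i.d. centred vectors with total covariance $I$, normal approximation on convex sets has error at most $C_d$ times the sum of the third absolute moments (Bentkus, 2003). Splitting the Poisson sum into many i.i.d. parts, the total error here is $O(\delta+\zeta)$. So each sum lies in $A_a$ with probability at least $\pi_0/2$. To finish, condition on the process having exactly $N$ points, an event of probability at least $1/(3\sqrt N)$. ∎

By (a), moving a point to its nearest node changes $B$ by $o(\sigma)$.

*Proof of Theorem 2.* By (3), up to an error $o(\mathcal R+S+S^2)$,
$$\widehat K_{ij}-K_{ij}=B_i\cdot\nabla_x\mathcal L_yk+B_j\cdot\nabla_y\mathcal L_xk+B_i^\top(\nabla_x\nabla_yk)B_j+\sum_tc_{it}c_{jt}\tau_t .\tag{13}$$
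Here $B_i=B(x_i)$, and the kernels are evaluated at $(x_i,x_j)$. The upper bound follows from Lemma 11(a).

For the lower bound, fix $y_0\in M$ and put $Y(x)=\nabla_x\mathcal L_yk(x,y_0)$. This continuous field is not identically zero. Otherwise $\mathcal L\phi_r(y_0)=0$ for all $r\ge1$, so $\mathcal Lu(y_0)=0$ for every smooth $u$ of mean zero, contrary to Assumption 2.

Choose a closed ball that avoids $y_0$ and on which $Y\ne0$. Apply Lemma 11(c) to $\lceil\zeta^{-d/2}\rceil$ points of this ball, with the half-spaces $\{w:w\cdot Y(y_a)\ge c_1\sqrt{\log N}\}$ and $c_1$ small. With probability tending to one, we find a node $x_i$, bounded away from $y_0$, with $B_i\cdot Y(x_i)\ge cS$.

The matrix $\nabla_x\nabla_yk(x,x)=\sum_r\Phi(\lambda_r)\nabla\phi_r\nabla\phi_r^\top$ is uniformly positive definite, and the nugget is nonnegative on the diagonal. So the entry $(i,i)$ of (13) is at least $cS^2-CS$. This is at least $c(S+S^2)$ when $S$ exceeds a constant $C_0$.

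If $S\le C_0$, let $x_j$ be the node nearest to $y_0$. The stencils at $x_i$ and $x_j$ are disjoint, and $B_j=O_P(\sigma)=o_P(S)$. So the entry $(i,j)$ is at least $cS$.

In both cases, $S+S^2\le CE_N+o(\mathcal R)$. Finally, the diagonal entry at a stencil of largest $\ell^2$ norm gives $\Theta\le C(E_N+S+S^2)+o(\mathcal R)$. ∎

*Proof of Theorem 3.* The first claim is Lemma 11(b). The proof of (3), with one stencil or none, gives on the nodes
$$L_yk_N=\mathcal L_y^Bk+o(1+\sigma),\qquad k_N=k+o(1).$$
The nugget contributes $O(\Theta)$ to $\widehat k$, to $\widehat kL_c^\top$ and to $\tilde A$.

For every $\mathbf b$, the functionals defining $\mu^{\mathbf b}$ are nonzero and have distinct supports. Since $\Phi>0$, their Gram matrix is invertible. If $\sigma_0<\infty$, then $\mathbf b$ is tight, and continuity of matrix inversion proves the claim.

If $\sigma_0=\infty$, then $\tilde A/\sigma^2$ converges in law to the Gram matrix of the functionals $u\mapsto W_a\cdot\nabla u(y_a)$, which is almost surely invertible. The entries of $\widehat kL_c^\top$ are uniformly $O_P(\sigma)$, so $\tilde\mu=O_P(1/\sigma)$. ∎

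## Appendix C. The phase diagram of the solver

Here $l=2$, so $\sigma=\delta/\zeta$ and $b_2(r)=1+\sigma r$. For large $N$, the collocation nodes are quasi-uniform and their stencils are disjoint. Let $\|\cdot\|$ be the norm of $L^2(m)$, which is comparable to $\|\cdot\|_N$. Define
$$\|u\|_{(t)}=\|(\kappa^2-\Delta_N)^{t/2}u\|,\qquad \|v\|_Z^2=\frac1{N_c}\sum_av(z_a)^2,$$
$$h_*=\max\{h,\zeta\},\qquad \Gamma=h^{s-2}+\sqrt{\Theta/N_c}.$$
Since $\Theta/N_c\succ\zeta^{2s-4}$, we have $\Gamma\succ h_*^{s-2}$.

The posterior mean minimizes $\|u\|_{(s)}$ subject to $L_cu=\mathbf f$, and the squared minimum is $\mathbf f^\top\tilde A^{-1}\mathbf f$. The first lemma bounds this cost. Its proof iterates over scales, in the spirit of Avellaneda and Lin (1987).

**Lemma 12 (Cost of interpolation).** *We have $\lambda_{\min}(\tilde A)\succ N_c\Gamma^2$. Hence every data vector $\mathbf v$ equals $L_cu$ for some $u$ with $\|u\|_{(s)}\prec\|\mathbf v\|_Z/\Gamma$.*

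*Proof.* The matrix $\tilde A$ is a sum of positive semidefinite terms:
$$\tilde A=L_c\operatorname{diag}(\tau)L_c^\top+\sum_{n\ge1}\omega_nL_cp_nL_c^\top .$$
The first is diagonal with entries $\succ\Theta$. It remains to show that $\lambda_{\min}(\tilde A)\succ N^{-4s\epsilon}h^{2s-4-d}$ for every small $\epsilon>0$. If $h<N^\epsilon\zeta$, the first term already gives this. So assume $h\ge N^\epsilon\zeta$.

*Step 1: the smallest scales.* Let $\Lambda=\lceil N^\epsilon\rceil$, with $\epsilon$ so small that $\Lambda^6(\zeta^2+\delta)\le1$. Put $n_j=\Lambda^{2j}$ and $R_j=\Lambda^j\zeta$, and consider the indices with $R_j\le h$. Fix a collocation node $z$, and set
$$\varphi_j(y)=L_xp_{n_j}(z,y),\qquad M_j=R_j^d|\varphi_j|_0 .$$
After rescaling, derivatives of the heat kernel converge to the linearly independent derivatives of a Gaussian. So for small $r_n$ and arbitrary coefficients $t_\alpha$, in normal coordinates at $z$,
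$$r_n^d\,\Bigl|\sum_{|\alpha|\le2}t_\alpha\partial_x^\alpha H_n(z,\cdot)\Bigr|_0\asymp\sum_{|\alpha|\le2}|t_\alpha|\,r_n^{-|\alpha|}.\tag{14}$$
For $j=0,1$, we have $\sigma R_j\le\delta\Lambda\le N^{-c}$. Lemma 10 and (1) then give $\varphi_j=\mathcal L_xH_{n_j}(z,\cdot)+o(R_j^{-d-2})$. Thus $M_j\asymp R_j^{-2}$ for $j=0,1$.

*Step 2: propagation.* For $i=1,2$ and $n=n_{j+i}-n_j$,
$$\varphi_{j+i}(y)=\int p_n(x,y)\varphi_j(x)\,dm(x).$$
The function $\varphi_j$ is localized around $z$ at scale $R_j$, and $\int|\varphi_j|\,dm\prec M_j$. Replace $p_n$ by $H_n$ using Lemma 10, and expand $H_n(\cdot,y)$ to second order at $z$. This gives moments $t_\alpha$, independent of $i$, such that
$$R_{j+i}^d\,\Bigl|\varphi_{j+i}-\sum_{|\alpha|\le2}t_\alpha\partial_x^\alpha H_n(z,\cdot)\Bigr|_0\prec\Lambda^{-3i}M_j .$$
Put $Q_i=\sum_\alpha|t_\alpha|R_{j+i}^{-|\alpha|}$, so that $Q_2\ge\Lambda^{-2}Q_1$. If $M_{j+1}\ge\Lambda^{-5/2}M_j$, then (14) gives $Q_1\ge cM_{j+1}$. Consequently,
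$$M_{j+2}\ge cQ_2-O_\prec(\Lambda^{-6}M_j)\ge c\Lambda^{-2}M_{j+1}\ge\Lambda^{-5/2}M_{j+1}.$$
Step 1 starts this induction, and the number of steps is bounded in terms of $\epsilon$. Hence $M_j\ge c_\epsilon R_j^{-2}$.

*Step 3: conclusion.* Take the largest $j$ with $R_j\le N^{-\epsilon}h$. By Cauchy–Schwarz,
$$\varphi_j(y)^2\le L_xL_yp_{n_j}(z,z)\,p_{n_j}(y,y),$$
so $L_xL_yp_{n_j}(z,z)\succ R_j^{-d-4}$. The same lower bound holds for all $1\le n\le n_j$, because the spectrum of $T$ lies in $[0,1]$. For these $n$, the off-diagonal entries of $L_cp_nL_c^\top$ are negligible by localization. Since $\sum_{1\le n\le n_j}\omega_n\asymp R_j^{2s}$, we get $\lambda_{\min}(\tilde A)\succ R_j^{2s-4-d}$. Finally, $R_j\ge N^{-2\epsilon}h/2$. ∎

Next we separate low and high frequencies, as in kernel interpolation (Narcowich et al., 2006), but using the graph spectrum. Decompose a vector as
$$u=\bar u+\sum_ru_r+u_{\rm top},\qquad r\in\{2\zeta,4\zeta,8\zeta,\dots\}\cap(0,1].$$
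Here $\bar u$ is the constant component, and $u_{\rm top}$ collects the eigenvalues $\hat\lambda>(2\zeta)^{-2}$. The band $u_r$ collects $(2r)^{-2}<\hat\lambda\le r^{-2}$, and the largest $r$ also takes all smaller positive eigenvalues. On band $r$, we have $\kappa^2+\hat\lambda\asymp r^{-2}$.

With $n=r^2/\zeta^2$, we can write $u_r=T^{2n}v_r$ with $\|v_r\|\le C\|u_r\|$. This formula extends $u_r$ to $M$. Put $w_r=P^nT^nv_r$.

Partition $M$ into the Voronoi cells $Q$ of a maximal $\ell$-separated set, where $\ell=h_*\log^4N$. Let $Q^+$ be the ball of radius $2\ell$ about the centre of $Q$, and define
$$[v]_j^2=\sum_Q\operatorname{Vol}(Q)\,\|v\|_{C^j(Q^+)}^2 .$$
Then $\|v\|_{H^j}\le C[v]_j$ and $\|v\|_Z\le C[v]_0$. By (1), also $\|Lv\|_Z\prec[v]_2$.

Suppose that a kernel $F$ is localized at scale $r\ge\zeta$ and that $|F|_{j,0}\prec Ar^{-d}$. Cauchy–Schwarz on balls of radius $N^\epsilon r$, followed by summation over the cells, gives
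$$\Bigl[\int F(\cdot,y)v(y)\,dm(y)\Bigr]_j\prec A(1+h_*/r)^{d/2}\|v\| .$$
Apply this to $p_{2n}$, $P_x^np_n$ and $(T^n-JP^n)_xp_n$. Lemmas 9 and 10 yield
$$[u_r]_2\prec r^{-2}(1+\sigma r)(1+h_*/r)^{d/2}\|u_r\|,\tag{15}$$
and, for $r\ge h_*$,
$$[w_r]_j\prec r^{-j}\|u_r\|\quad(j\ge0),\qquad [u_r-Jw_r]_j\prec(\zeta^2+\delta)r^{-j}b_j(r)\|u_r\|\quad(j\le2).\tag{16}$$

Fix a small $\epsilon>0$ and let $r_\epsilon=N^\epsilon h_*$. Put $u^{\rm lo}=\bar u+\sum_{r\ge r_\epsilon}u_r$ and $u^{\rm hi}=u-u^{\rm lo}$.

**Lemma 13 (High frequencies).**
$$\|u^{\rm hi}\|\prec N^{s\epsilon}h_*^2\,\Gamma\|u\|_{(s)},\qquad \|Lu^{\rm hi}\|_Z\prec N^{s\epsilon}(1+\sigma h_*)\,\Gamma\|u\|_{(s)} .$$

*Proof.* The first bound follows from $\|u^{\rm hi}\|\le Cr_\epsilon^s\|u\|_{(s)}$. For the second, insert $\|u_r\|\le Cr^s\|u\|_{(s)}$ into (15) and sum over $r<r_\epsilon$, using $s>2+d/2$. For the remaining component, disjointness of the stencils gives
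$$\|Lu_{\rm top}\|_Z^2\le C\frac N{N_c}\max_i\|c_i\|_2^2\,\|u_{\rm top}\|^2\le C\frac\Theta{N_c}\|u\|_{(s)}^2 .\qquad∎$$

At low frequencies, the stencils control the operator and the drift separately. The reason is that a slowly varying function cannot cancel a rapidly varying random one.

**Lemma 14 (Low frequencies).** *If $u=u^{\rm lo}$, then*
$$\|u\|_{(2)}+\sigma\|u-\bar u\|_{(1)}\prec\|Lu\|_Z .$$

*Proof.* Normalize $\|u\|=1$, and call the left side $\mathcal N$. Then $\sum_r(r^{-2}+\sigma r^{-1})\|u_r\|\prec\mathcal N$. Put
$$w=\bar u+\sum_rw_r,\qquad \mathcal N'=\|w\|_{H^2}+\sigma\|\nabla w\|_{L^2}.$$

*Step 1: replacing $Lu$ by $\mathcal L^Bw$.* The stencils are exact on constants. For each band,
$$Lu_r-\mathcal L^Bw_r=L(u_r-Jw_r)+(L-\mathcal L)Jw_r+(\mathcal LXw_r-B\cdot\nabla w_r).$$
Use (16), (1) with $j=3$, and $|\chi|_j\prec\delta\zeta^{1-j}$. In the norm $\|\cdot\|_Z$, the three terms are $\prec(r^{-2}+\sigma r^{-1})\|u_r\|$ times $\zeta^2+\delta$, $\varrho/\zeta$ and $\delta$, respectively. Hence
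$$\|Lu-\mathcal L^Bw\|_Z\prec N^{-c}\mathcal N .$$

*Step 2: comparing the norms.* In (11), we have $|\nabla e|\prec\sigma+\zeta^2$. By Taylor's formula with integral remainder, the function $x\mapsto\|R_x\|_{L^1}$ has $L^2$ norm at most $C\zeta^2\|u\|_{H^2}$. With Lemma 6, this gives
$$\|\Delta_Nu\|\prec\|u\|_{H^2}+\sigma\|\nabla u\|_{L^2}.$$
Lemma 6 also gives
$$\langle-\Delta_Nu,u\rangle_{L^2(m)}=\frac1{2\zeta^2}\iint g(x,y)(u(x)-u(y))^2d\nu\,d\nu\prec\|\nabla u\|_{L^2}^2 .$$
By Poincaré's inequality, $\|u-\bar u\|\prec\|\nabla u\|_{L^2}$. Altogether, $\mathcal N\prec\|u\|_{H^2}+\sigma\|\nabla u\|_{L^2}$.

Now write $u=w+Xw+(u-Jw)$. By (16) and Leibniz's rule,
$$\|Xw\|_{H^2}\prec\sigma\|\nabla w\|_{L^2}+\delta\mathcal N,\qquad \|u-Jw\|_{H^2}+\sigma\|\nabla(u-w)\|_{L^2}\prec(\zeta^2+\delta)\mathcal N .$$
Thus $\mathcal N\prec\mathcal N'+N^{-c}\mathcal N$.

*Step 3: the drift points in all directions.* On each cell, fix an orthonormal frame $\mathbf e_1,\dots,\mathbf e_d$ with bounded derivatives, and put $\mathbf e_0=0$. The ball of radius $\ell/4$ about the centre contains at least $c\log^3N$ sites that are more than $2\zeta\log N$ apart. Apply Lemma 11(c), a union bound and the Borel–Cantelli lemma. For large $N$, each such ball contains, for each $i=0,\dots,d$, a site where $|B/\sigma-\mathbf e_i|\le1/(10d)$.

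Since $|B/\sigma|_1\prec\zeta^{-1}$, the bound $1/(5d)$ persists within distance $N^{-\epsilon'}\zeta$ of that site, for every small $\epsilon'>0$. This neighbourhood contains at least $cN^{-d\epsilon'}(h_*/h)^d$ collocation nodes, while the cell contains at most $C(\ell/h)^d$.

For $t\in\mathbb R$ and $v\in\mathbb R^d$, we have $\max_i|t+\mathbf e_i\cdot v|\ge\max\{|t|,|v|/(2\sqrt d)\}$. It follows that, in every cell,
$$t^2+|v|^2\prec\operatorname*{avg}_{z_a\in Q}\,\bigl|t+B(z_a)\cdot v/\sigma\bigr|^2 .$$

*Step 4: conclusion.* Apply the last inequality to the value of $F=(\mathcal Lw,\sigma\nabla w)$ at the centre of each cell, and sum over the cells. Since $|B/\sigma|_0\prec1$, the variation of $F$ within cells costs $O_\prec(\ell[F]_1)$. By (16), $[F]_1\prec r_\epsilon^{-1}\mathcal N$. Therefore
$$\|F\|_{L^2}\prec\|\mathcal L^Bw\|_Z+N^{-\epsilon}\mathcal N .$$
Ellipticity and injectivity give $\|w\|_{H^2}\le C\|\mathcal Lw\|_{L^2}$, so $\mathcal N'\le C\|F\|_{L^2}$. With Steps 1 and 2,
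$$\mathcal N\prec\|Lu\|_Z+(N^{-c}+N^{-\epsilon})\mathcal N,$$
and the last term can be absorbed. ∎

*Proof of Theorem 4.* Lemma 12 gives $\|\tilde\mu\|_{(s)}\prec1/\Gamma$, which proves (b).

For (c), Lemma 13 then gives
$$\|\tilde\mu^{\rm hi}\|\prec N^{s\epsilon}h_*^2,\qquad \|L\tilde\mu^{\rm lo}\|_Z\le\|f\|_Z+\|L\tilde\mu^{\rm hi}\|_Z\prec N^{s\epsilon}(1+\sigma h_*).$$
By Lemma 14, $\tilde\mu$ is within $O_\prec(N^{s\epsilon}(\sigma^{-1}+h_*))$ of its constant component. Since $\epsilon$ is arbitrary and $\zeta\le\sigma^{-1}$, this proves (c).

For (a), let $F=(\kappa^2-\Delta)^su_0$, which is smooth, and put $u_1=\sum_{n\ge0}\omega_nT^nF$. On the nodes, $u_1=\Phi(-\Delta_N)F$, so $\|u_1\|_{(s)}\le C$.

The spectral multiplier of $\sum_{n\ge0}\omega_nP^n$ differs from $\Phi(\lambda)$ by at most $C\zeta^2\lambda^2$. Together with Lemma 9 and (8), this gives
$$|u_1-u_0|_2\prec\zeta^2+\sigma,\qquad |u_1|_{p+1}\prec b_{p+1}.$$
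By (1), $\|Lu_1-f\|_Z\prec\mathcal E$, where $\mathcal E=\sigma+\zeta^2+\varrho^{p-1}$.

Correct $u_1$ by Lemma 12 so that it fits the data, and use the minimality of $\tilde\mu$. The difference $v=\tilde\mu-u_1$ then satisfies
$$\|v\|_{(s)}\prec1+\mathcal E/\Gamma,\qquad \|Lv\|_Z\prec\mathcal E .$$
Since $\sigma\le1$, Lemma 13 gives $\|v^{\rm hi}\|+\|Lv^{\rm hi}\|_Z\prec N^{s\epsilon}(\Gamma+\mathcal E)$. Lemma 14 gives the same bound for $\|v^{\rm lo}\|$. As $\epsilon$ is arbitrary, $\|\tilde\mu-u_0\|_N\prec\Gamma+\mathcal E$, which is (a).

The final assertion follows from $\Theta/N_c=N^{2s(\beta_--\beta)+o(1)}$ and $\sigma=N^{(d+2)(\beta-\beta_+)/2+o(1)}$. ∎
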